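\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Redundancy in Sample Compression:\\ Optimal Generalization Bounds for Real Valued Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
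\maketitle

\begin{abstract}
The sample compression bound of Bazinet, Zantedeschi and Germain covers real-valued, possibly unbounded losses, and pays $\log\binom nm$ for selecting $m$ of the $n$ training points. We prove a bound, for every reconstruction function, that pays only for the prior mass of all the extensions of the compression set that leave the predictor unchanged. In exchange, each compression point is charged a tail average of the loss. For stable schemes, and for every checkpoint of Pick-To-Learn, the binomial coefficient disappears: with a sub-Gaussian loss, the cost of compression falls from $\sqrt{(m/n)\log(n/m)}$ to $(m/n)\sqrt{\log(n/m)}$. Matching lower bounds determine the optimal sub-Gaussian rate over the whole range between stable and arbitrary schemes.
\end{abstract}

\section{INTRODUCTION}

A predictor that can be rebuilt from $m$ of its $n$ training points is, in effect, tested by the other $n-m$. This observation of \citet{LW86} gives guarantees that ignore the size of the model, at the price of a union bound over $\binom nm$ compression sets. \citet{BZG25} extended it to real-valued and unbounded losses, and their bound remains in use for certifying neural networks \citep{BZG26}. For a sub-Gaussian loss, it gives a generalization gap of order $\sqrt{m\log(n/m)/n}$. No better rate holds in terms of $m$ and $n$ alone \citep{HK19}, so an improvement must use more information about the predictor.

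The information used so far is \emph{stability}: deleting points outside the compression set does not change the output. Under stability, \citet{BHMZ20} removed the logarithm in the consistent case, and \citet{HK21} obtained the gap $\sqrt{m/n}$ in the agnostic case. \citet{CK22} extended the latter approach to bounded real-valued losses. For binary losses, \citet{CG23} showed that it is enough to count the compression points as errors, which costs $m/n$. Their bound is tight \citep{PT26}, and a different choice of confidence curve gives a uniform margin $O(n^{-1/2})$ \citep{GC26}. \citet{Cal26} found the exact margin for LP-type rules. Closest to our setting, \citet{XLP26} derived a confidence band for a distribution function under stable compression, which can be integrated to bound the mean of a bounded loss. All these results assume stability or a related structure, and they concern events or bounded losses.

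In this paper, we return to the generality of \citet{BZG25}, where the reconstruction function is arbitrary and the loss may be unbounded. We replace the prior probability of the compression set by a quantity that is at least as large, its \emph{redundancy mass}. To describe the gain, suppose that the $m$ compression points can be joined by any of the other points, apart from $s$ exceptions, without changing the predictor. This always holds with $s=n-m$, and it holds with $s=0$ for stable schemes. For sub-Gaussian losses, we show that the worst-case gap is of order exactly
\begin{equation}\label{eq:rate}
\frac mn\sqrt{\log\frac nm}\;+\;\sqrt{\frac{\log\binom{m+s}{m}+\log\frac1\delta}{n}}\,.
\end{equation}
At $s=n-m$, this is the rate of \citet{BZG25}. At $s=0$, the cost of compression is smaller than theirs by a factor $\sqrt{m/n}$. A coefficient similar to $\binom{m+s}m$ appears in the bound of \citet{CG11} on the violation probability of convex programs with discarded constraints.

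To our knowledge, both the bound for arbitrary reconstruction functions and the rate \eqref{eq:rate} are new, the latter even for $s=0$. Our bound also retains the Chernoff exponent of a test set. For bounded losses, it therefore adapts to the variance of the loss, and it gives Hoeffding's margin with its exact constant.

Section~\ref{sec:back} recalls the setting and the earlier bounds. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, followed by its versions for bounded, sub-Gaussian and heavy-tailed losses, and by the lower bounds. Section~\ref{sec:num} gives a numerical illustration. Complete proofs are in Appendix~\ref{app:proofs}.

\section{BACKGROUND AND NOTATION}\label{sec:back}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\D$ on $\mathcal Z$. For $I\subseteq[n]=\{1,\dots,n\}$, let $S_I$ be the subsequence indexed by $I$, and let $I^c=[n]\setminus I$. We consider a set of predictors $\Hy$ and a loss $\ell:\Hy\times\mathcal Z\to\R$ such that each $\ell(h,\cdot)$ is integrable. The true risk is $\Ls(h)=\E_{z\sim\D}\,\ell(h,z)$, and $\hL_{S_I}(h)$ is the average loss on $S_I$. All spaces are standard Borel and all maps are measurable. Logarithms are natural, $\delta\in(0,1)$, and $\zeta(k)=\frac{6}{\pi^2}(k+1)^{-2}$, so that $\sum_{k\ge0}\zeta(k)=1$.

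\subsection{Sample compression theory}

Let $\Sigma$ be a countable set of messages. A reconstruction function $\Rec$, fixed before seeing $S$, maps a sequence of datapoints and a message to a predictor. We write $h_{I,\sigma}=\Rec(S_I,\sigma)$. When a pair $(I,\sigma)$ is under discussion, we abbreviate $h=h_{I,\sigma}$ and $m=|I|$. The result that we improve is the following.

\begin{theorem}[\citealp{BZG25}, Theorem 3]\label{thm:old}
Fix a distribution $P_I$ on $\Sigma$ for each $I$, and a comparator $\Delta:\R^2\to\R$. With probability at least $1-\delta$, all pairs $(I,\sigma)$ with $m<n$ satisfy
\[
\Delta\big(\hL_{S_{I^c}}(h),\Ls(h)\big)\le\frac1{n-m}\left[\log\binom nm+\log\frac{\mathcal E_\Delta(I,\sigma)}{\zeta(m)P_I(\sigma)\delta}\right],
\]
where $\mathcal E_\Delta(I,\sigma)=\E_{S\sim\D^n}\exp\big[(n-m)\Delta(\hL_{S_{I^c}}(h_{I,\sigma}),\Ls(h_{I,\sigma}))\big]$.
\end{theorem}

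Its proof is a union bound, in which the pairs of size $m$ fail with total probability at most $\zeta(m)\delta$.

\subsection{Stable schemes and Pick-To-Learn}

A compression scheme consists of a map $\kappa$ that selects a subsequence and a map $\rho$ that turns it into a predictor. It is \emph{stable} if $\rho(\kappa(S'))=\rho(\kappa(S))$ whenever $\kappa(S)\subseteq S'\subseteq S$. The hard-margin SVM and the perceptron are examples \citep{HK21}.

Pick-To-Learn (P2L), due to \citet{PCG23}, builds such a scheme around any training method. At each iteration, it moves the remaining point of largest loss, or a batch of such points, into the compression set, and then trains on that set. We break ties by position. We also condition on the random seeds and on any pre-training or validation data, which are independent of $S$.

For the zero-one loss, let $k$ be the size of the compression set plus the number of errors outside it. \citet{CG23} proved, for permutation-invariant schemes with a stable compression set, that with probability at least $1-\delta$,
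\begin{equation}\label{eq:CG}
\frac1n\sum_{u=k}^{n-1}\frac{\binom uk}{\binom nk}\,(1-\Ls(h))^{-(n-u)}\le\frac1\delta .
\end{equation}
Their argument adds the misclassified points to the compression set. With a real-valued loss, every point may have a positive loss, so that step has no direct counterpart.

\section{A GENERAL REDUNDANCY BOUND}\label{sec:main}

Fix a data-independent prior $P$ on pairs $(T,\sigma)$, with $T\subseteq[n]$ and $\sigma\in\Sigma$, of total mass at most one.

\begin{definition}
A set $T\supseteq I$ is a \emph{redundant extension} of $(I,\sigma)$ if $h_{U,\sigma}=h_{I,\sigma}$ for all $U$ with $I\subseteq U\subseteq T$. The \emph{redundancy mass} of $(I,\sigma)$ is
\[
W=W(I,\sigma)=\sum_{T\text{ redundant extension of }(I,\sigma)}P(T,\sigma).
\]
The \emph{defect} of $(I,\sigma)$ is the least value of $n-|T|$ over its redundant extensions.
\end{definition}

These quantities depend only on the observed sample and place no condition on $\Rec$. Our bounds concern the pairs with $W>0$.

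\begin{example}[Arbitrary schemes]
The set $I$ is a redundant extension of itself. The prior of Theorem~\ref{thm:old} therefore gives $W\ge\binom nm^{-1}\zeta(m)P_I(\sigma)$.
\end{example}

\begin{example}[Stable schemes]
Take $\Rec=\rho\circ\kappa$, no message, and $P([n])=1$. The compression set $\kappa(S)$ has defect zero and $W=1$.
\end{example}

\begin{example}[Checkpoints of P2L]
Let $\Rec(S_U,\sigma)$ be the result of $\sigma$ iterations of P2L on $S_U$, and let $P([n],\sigma)=\zeta(\sigma)$. Let $I$ index the points picked in the first $\sigma$ iterations on $S$. By induction on the iterations, P2L makes the same picks on $S_U$ for every $U\supseteq I$. Hence $W=\zeta(\sigma)\ge\zeta(m)$, however the checkpoint is chosen.
\end{example}

\begin{example}[Small defect]
Without messages, take
\[
P^\star(T)=\tfrac12\,\mathbf 1\{T=[n]\}+\tfrac12\int_0^1x^{|T|}(1-x)^{n-|T|}\,dx .
\]
Every set between $I$ and a redundant extension is itself a redundant extension. If the defect is at most $s$, summing over these sets gives
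\begin{equation}\label{eq:defect}
W\ge\frac12\int_0^1x^m(1-x)^s\,dx=\frac{1}{2(m+s+1)\binom{m+s}{m}},\qquad\text{and }W\ge\frac12\text{ if }s=0 .
\end{equation}
This covers a stable scheme run after $s$ points have been discarded by an arbitrary data-dependent rule.
\end{example}

We need two descriptions of the tails of the loss. The lower tail enters through
\[
\psi_h(\lambda)=\log\E_z\,e^{\lambda(\Ls(h)-\ell(h,z))}\in[0,\infty].
\]
The upper tail enters through the conditional value-at-risk at level $\alpha\in(0,1]$,
\[
\CVaR_\alpha(h)=\inf_{b\in\R}\Big\{b+\tfrac1\alpha\,\E_z(\ell(h,z)-b)_+\Big\},
\]
which is the mean of the worst $\alpha$-fraction of the loss distribution. The \emph{padded loss} of $(I,\sigma)$ charges this value to each compression point:
\[
\tL=\frac1n\Big[\sum_{j\notin I}\ell(h,z_j)+m\,\CVaR_{m/n}(h)\Big],
\]
where the last term is zero if $m=0$. Finally, let $\mathcal E_\Delta(h)=\E_{S'\sim\D^n}\,e^{n\Delta(\hL_{S'}(h),\Ls(h))}$, with $h$ held fixed.

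\begin{theorem}\label{thm:main}
For any distribution $\D$, reconstruction function $\Rec$, prior $P$ and real-valued loss $\ell$, the following holds with probability at least $1-\delta$. For every pair $(I,\sigma)$, every comparator $\Delta:\R^2\to\R$ that is convex in its first argument, and every $q$ with $\tL\le q\le\Ls(h)$,
\begin{equation}\label{eq:comp}
\Delta\big(q,\Ls(h)\big)\le\epsilon+\frac1n\log\mathcal E_\Delta(h),
\qquad\text{where}\quad
\epsilon=\frac1n\left[c+\log\frac{2\sqrt n}{\zeta(c)\zeta(m)\delta}\right],\quad c=\Big\lceil\log\frac1W\Big\rceil .
\end{equation}
On the same event, every pair satisfies
\begin{equation}\label{eq:cramer}
\Ls(h)\le\tL+\inf_{\lambda>0}\frac{\psi_h(\lambda)+\epsilon}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A Chernoff bound applies Markov's inequality to a product $\prod_jg_h(z_j)$ with $\E_z g_h(z)\le1$. Suppose that $g_h\ge\theta$, and write $g_h=\theta+(1-\theta)r_h$. Then
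\[
\theta^m\prod_{j\notin I}g_h(z_j)=\sum_{U\supseteq I}\theta^{|U|}(1-\theta)^{n-|U|}\prod_{j\notin U}r_h(z_j).
\]
If $T$ is a redundant extension, we may replace $h$ by $h_{U\cap T,\sigma}$ in the term indexed by $U$. That predictor is independent of the points on which it is evaluated. Summing over all $U\subseteq[n]$ gives an upper bound that has mean at most one and does not depend on $I$, so no union bound over $I$ is needed. Averaging over $T$ produces $W$. The floor $\theta$ comes from truncating the loss, and the best truncation level produces $\CVaR_{m/n}$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

For stable schemes and for P2L, $n\epsilon=O(\log(n/\delta))$ whatever the value of $m$. The corresponding term in Theorem~\ref{thm:old} is at least $m\log(n/m)$. Like $\mathcal E_\Delta$, the charge $\CVaR_{m/n}$ is bounded in applications through a tail assumption. The comparator may be chosen after seeing the data.

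Theorem~\ref{thm:main} is one-sided, and the other side follows by applying it to $-\ell$. It requires convexity, which holds for the three comparators used by \citet{BZG25}. When there is no redundancy, the padding can make it weaker than Theorem~\ref{thm:old}. However, the two bounds can be combined at no cost to the older one. The proof of Theorem~\ref{thm:old} leaves a failure probability $\delta\sum_{k\ge n}\zeta(k)\ge\delta/(2n+2)$ unused. Thus Theorem~\ref{thm:old} at level $\delta$ and Theorem~\ref{thm:main} at level $\delta/(2n+2)$ hold \emph{together} with probability at least $1-\delta$.

We now specialize the result. The next two corollaries follow from the lemmas behind Theorem~\ref{thm:main}, which lets us drop lower-order terms. Let $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $\kl^{-1}(q,x)=\sup\{p\in[0,1]:\kl(q,p)\le x\}$.

\begin{corollary}\label{cor:bounded}
Let $\ell$ take values in $[0,1]$. Put $y_j=1$ for $j\in I$ and $y_j=\ell(h,z_j)$ otherwise. Let $\bL=\frac1n\sum_jy_j$ and $\overline V=\frac1n\sum_j(y_j-\bL)^2$.
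\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, all pairs satisfy
\[
\Ls(h)\le\kl^{-1}(\bL,\epsilon_0)\quad\text{and}\quad\Ls(h)\le\bL+\sqrt{2\overline V\epsilon_0}+2\epsilon_0,
\qquad\text{where }\epsilon_0=\frac1n\log\frac{2\sqrt n}{W\delta}.
\]
\item[(b)] Fix $w\in(0,1]$. With probability at least $1-\delta$, all pairs with $W\ge w$ satisfy
\[
\Ls(h)\le\bL+\sqrt{\frac1{2n}\log\frac1{w\delta}}.
\]
\end{enumerate}
\end{corollary}

For a stable scheme, part (b) with $w=1$ is exactly Hoeffding's test-set bound applied to the padded losses, although $m$ depends on the data. \citet{Cal26} obtained this margin for the violation probability of LP-type rules, and \citet{GC26} obtained its order for binary losses. Here it holds for every stable scheme and every loss in $[0,1]$. In part (a), the leading deviation is proportional to $\overline V^{1/2}$. Integrating Bernstein bounds level by level would give $\int_0^1\sqrt{F(1-F)}$ instead, where $F$ is the empirical distribution function of the $y_j$. By Minkowski's inequality, that integral is at least $\overline V^{1/2}$.

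We call the loss $\varsigma^2$-sub-Gaussian if $\psi_h(\lambda)\le\varsigma^2\lambda^2/2$ for all $h$ and all $\lambda\in\R$.

\begin{corollary}\label{cor:subg}
Let the loss be $\varsigma^2$-sub-Gaussian, with $\varsigma>0$.
\begin{enumerate}
\item[(a)] Fix real numbers $k\in(0,n/2]$ and $w\in(0,1]$. With probability at least $1-\delta$, all pairs with $m\le k$ and $W\ge w$ satisfy
\[
\Ls(h)\le\hL_{S_{I^c}}(h)+\frac{\varsigma}{n-m}\left[k\sqrt{2\log\frac nk}+\sqrt{2n\log\frac1{w\delta}}\right].
\]
\item[(b)] There is a universal constant $C$ such that, with probability at least $1-\delta$, all pairs with $m\le n/2$ satisfy
\[
\Ls(h)\le\hL_{S_{I^c}}(h)+C\varsigma\left[\frac mn\sqrt{\log\frac nm}+\sqrt{\frac1n\log\frac e{W\delta}}\right],
\]
where the first term in brackets is zero if $m=0$.
\end{enumerate}
\end{corollary}

For nonnegative losses, a finite moment is enough.

\begin{corollary}\label{cor:heavy}
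Suppose that $\ell\ge0$ and that $\E_z\,\ell(h,z)^p\le v^p$ for all $h$, where $p\ge2$. With probability at least $1-\delta$, all pairs with $m<n$ satisfy
\[
\Ls(h)\le\hL_{S_{I^c}}(h)+v\,(m/n)^{1-1/p}+v\sqrt{2\epsilon},
\]
with $\epsilon$ as in Theorem~\ref{thm:main}.
\end{corollary}

\subsection{Tightness of the bounds}

We first show that the charge $\CVaR_{m/n}$ is the right one for each individual loss distribution.

\begin{proposition}\label{prop:charge}
Let $h$ be any predictor with $\psi_h(\lambda)<\infty$ for some $\lambda>0$. Let $\Rec$ always output $h$, let $P([n])=1$, and let $I$ index the $m$ largest losses. If $n\to\infty$ and $m/n\to\alpha\in(0,1)$, then the right-hand side of \eqref{eq:cramer} converges almost surely to $\Ls(h)$. Consequently, lowering the charge by any fixed positive amount makes \eqref{eq:cramer} fail with probability tending to one.
\end{proposition}

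Next, we determine the optimal dependence on the size and the defect. Let $\Gamma(n,m,s,\delta)$ be the infimum of the numbers $\gamma$ with the following property. For every distribution, every $1$-sub-Gaussian loss and every reconstruction function without messages, with probability at least $1-\delta$, all sets $I$ of size $m$ and defect at most $s$ satisfy $\Ls(h)-\hL_{S_{I^c}}(h)\le\gamma$.

\begin{theorem}\label{thm:minimax}
For $1\le m\le n/8$, $0\le s\le n-m$ and $\delta\le1/16$, the ratio of $\Gamma(n,m,s,\delta)$ to the quantity \eqref{eq:rate} lies between two positive universal constants.
\end{theorem}

Corollary~\ref{cor:subg}(b) with the prior $P^\star$ attains this rate without knowing $m$ or $s$ in advance. Both results are proved in Appendix~\ref{app:tight}.

\section{NUMERICAL ILLUSTRATION}\label{sec:num}

We ran no new experiment, but our bounds apply to P2L without any change to training. \citet{BZG25} fine-tune DistilBERT with $n=144{,}000$ and $m\approx1138$. For the cross-entropy clipped at $11.51$, they report on average a training loss of $0.120$, a test loss of $0.148$ and a certificate of $0.859$.

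We read their training loss as $\hL_{S_{I^c}}$, rescale it to $[0,1]$, and use $W\ge\zeta(m)$ and their value $\delta=0.01$. This gives $\bL\approx0.0182$ and $\epsilon_0\le1.8\times10^{-4}$. On the original scale, the $\kl$ bound of Corollary~\ref{cor:bounded} is then about $0.24$. The distance from the certificate to the test loss falls from $0.71$ to about $0.09$.

\section{CONCLUSION}

For real-valued losses, the price of selecting a compression set is governed by the mass of its redundant extensions. When this mass is large, the training sample certifies the predictor as a test set would, once each compression point is charged a tail average of the loss. The charge cannot be lowered, and the resulting sub-Gaussian rate is optimal for every value of the defect.

Our notion of redundancy requires the predictor to remain exactly the same. Allowing small changes would cover training methods that use every point a little, and we leave this extension open.

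\appendix

\section{THEORETICAL RESULTS FROM THE LITERATURE}

\begin{enumerate}
\item[(F1)] For every $n\ge1$, $\sum_{u=0}^n\binom nu(u/n)^u(1-u/n)^{n-u}\le2\sqrt n$, with $0^0=1$ \citep{Mau04,GLLMR15}.
\item[(F2)] Chebyshev's association inequality: if $f$ and $g$ are nonnegative and nonincreasing, and $X$ is a real random variable, then $\E f(X)g(X)\ge\E f(X)\,\E g(X)$ \citep{BLM13}.
\item[(F3)] For $\mu,p,q\in[0,1]$ and $\lambda\in\R$, Hoeffding's lemma gives $\log(1-\mu+\mu e^\lambda)\le\lambda\mu+\lambda^2/8$, and Pinsker's inequality gives $\kl(q,p)\ge2(p-q)^2$ \citep{BLM13}.
\item[(F4)] Let $A$ and $B$ be real intervals, with $B$ compact. If $F:A\times B\to\R$ is separately continuous, quasi-convex in its first argument and quasi-concave in its second, then $\inf_A\sup_BF=\sup_B\inf_AF$ \citep{Sio58}.
\item[(F5)] If $Q$ is the quantile function of $\ell(h,z)$, then $\CVaR_\alpha(h)=\frac1\alpha\int_{1-\alpha}^1Q(u)\,du$ \citep{RU02}.
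\end{enumerate}

\section{PROOFS}\label{app:proofs}

\subsection{Proof of the main result}\label{app:main}

The first lemma replaces the union bound over compression sets. Passing to supersets of a stable compression set is an idea already present in \citet{BHMZ20}, \citet{CG23} and \citet{Ber25}. The weights in part (c) are those of the minimax portfolio of \citet{OC98}.

\begin{lemma}\label{lem:key}
Let $(h,z)\mapsto r_h(z)\in[0,\infty)$ be a function that may depend on $\D$ but not on $S$, with $\E_z\,r_h(z)\le1$ for all $h$. For a pair $(I,\sigma)$ and $\theta\in[0,1]$, put
\[
G_\theta=\theta^m\prod_{j\notin I}\big(\theta+(1-\theta)r_h(z_j)\big).
\]
Each of the following holds with probability at least $1-\delta$, simultaneously for all pairs.
\begin{enumerate}
\item[(a)] For fixed $\omega_0,\dots,\omega_n\ge0$ with $K=\sum_u\binom nu\omega_u>0$,
\[
\sum_{U\supseteq I}\omega_{|U|}\prod_{j\notin U}r_h(z_j)\le\frac K{W\delta}.
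\]
\item[(b)] For fixed $\theta$, $G_\theta\le1/(W\delta)$.
\item[(c)] $\sup_{\theta\in[0,1]}G_\theta\le2\sqrt n/(W\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $T\subseteq[n]$ and $\sigma\in\Sigma$, define
\[
M(T,\sigma)=\sum_{U\subseteq[n]}\omega_{|U|}\prod_{j\notin U}r_{h_{U\cap T,\sigma}}(z_j),
\qquad
M=\sum_{T,\sigma}P(T,\sigma)\,M(T,\sigma).
\]
Given $S_U$, the predictor $h_{U\cap T,\sigma}$ is fixed and the points $z_j$, $j\notin U$, are i.i.d. Each product therefore has expectation at most one, and $\E M\le K$. By Markov's inequality, $M\le K/\delta$ with probability at least $1-\delta$.

Now fix the sample and a pair $(I,\sigma)$, and let $G$ be the left-hand side in (a). If $T$ is a redundant extension and $U\supseteq I$, then $I\subseteq U\cap T\subseteq T$, so $h_{U\cap T,\sigma}=h$. Dropping the terms with $U\not\supseteq I$ gives $M(T,\sigma)\ge G$. Summing over the redundant extensions gives $M\ge WG$, which proves (a).

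Expanding the product shows that
\[
G_\theta=\sum_{U\supseteq I}\theta^{|U|}(1-\theta)^{n-|U|}\prod_{j\notin U}r_h(z_j).
\]
Part (b) is thus the case $\omega_u=\theta^u(1-\theta)^{n-u}$, for which $K=1$. For (c), take
$\omega_u=\max_\theta\theta^u(1-\theta)^{n-u}=(u/n)^u(1-u/n)^{n-u}$.
Then $G\ge G_\theta$ for all $\theta$, and $K\le2\sqrt n$ by (F1).
\end{proof}

For the zero-one loss, part (a) recovers \eqref{eq:CG}: take $r_h=(1-\ell(h,\cdot))/(1-\Ls(h))$, $\omega_u=1/(n\binom nu)$ for $u<n$, and $\omega_n=0$.

The second lemma handles unbounded losses. Write $X_h(z)=\ell(h,z)-\Ls(h)$ and $\tau_h(b)=\E_z(X_h(z)-b)_+$.

\begin{lemma}\label{lem:trunc}
Let $\Hy_0\subseteq\Hy$ be measurable. To each $h\in\Hy_0$, assign real numbers $\lambda>0$, $b$, $\Psi>0$ and $\tau$, measurably and independently of $S$, such that $\Psi\ge\psi_h(\lambda)$ and $\tau\ge\tau_h(b)$. With probability at least $1-\delta$, all pairs with $h\in\Hy_0$ satisfy
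\[
\sum_{j\notin I}\big(\Ls(h)-\ell(h,z_j)\big)\le mb+n\tau+\frac1\lambda\left[n\Psi+\log\frac K{W\delta}\right],
\]
where $K=2\sqrt n$. If the four numbers do not depend on $h$, one may take $K=1$.
\end{lemma}

\begin{proof}
Fix $h\in\Hy_0$ and write $X=X_h$. We have $X=\min(X,b)+(X-b)_+$, and both terms are nondecreasing in $X$. By (F2) and Jensen's inequality,
\[
e^{\Psi}\ge\E e^{-\lambda X}\ge\E e^{-\lambda\min(X,b)}\;\E e^{-\lambda(X-b)_+}\ge e^{-\lambda\tau}\,\E e^{-\lambda\min(X,b)} .
\]
Define
\[
g_h(z)=e^{-\lambda\min(X(z),b)-\lambda\tau-\Psi},\qquad\theta_h=e^{-\lambda b-\lambda\tau-\Psi}.
\]
Then $\E g_h\le1$ and $g_h\ge\theta_h$. Moreover $\theta_h<1$, because $\Psi>0$ and $b+\tau\ge\E\max(X,b)\ge\E X=0$. Hence $r_h=(g_h-\theta_h)/(1-\theta_h)$ is nonnegative, with mean at most one. Put $r_h=1$ outside $\Hy_0$. For a pair with $h\in\Hy_0$,
\[
\log G_{\theta_h}=m\log\theta_h+\sum_{j\notin I}\log g_h(z_j)\ge\lambda\Big[-\sum_{j\notin I}X_h(z_j)-mb-n\tau\Big]-n\Psi .
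\]
Apply Lemma~\ref{lem:key}(c), or Lemma~\ref{lem:key}(b) if $\theta_h$ does not depend on $h$, and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove \eqref{eq:cramer}. Fix integers $m\in\{0,\dots,n\}$ and $c\ge0$, which determine $\epsilon>0$, and fix $\eta>0$. Put
\[
A_h=\inf_{\lambda>0}\frac{\psi_h(\lambda)+\epsilon}\lambda,\qquad B_h=\inf_{b\in\R}\Big\{\frac mn\,b+\tau_h(b)\Big\}.
\]
If $m\ge1$, shifting $b$ by $\Ls(h)$ shows that $B_h=\frac mn(\CVaR_{m/n}(h)-\Ls(h))$. If $m=0$, then $B_h=0$ by integrability. In both cases, a pair of size $m$ satisfies
\begin{equation}\label{eq:pad}
\Ls(h)-\tL=\frac1n\sum_{j\notin I}\big(\Ls(h)-\ell(h,z_j)\big)-B_h .
\end{equation}

There is nothing to prove when $A_h=\infty$, so let $\Hy_0=\{h:A_h<\infty\}$. The function $\tau_h$ is $1$-Lipschitz. The function $\psi_h$ is convex, nonnegative and zero at the origin, hence nondecreasing on $[0,\infty)$. Both infima can therefore be taken over the rationals. For $h\in\Hy_0$, let $\lambda$ and $b$ be the first rationals, in a fixed enumeration, that come within $\eta$ of the respective infima. These choices are measurable in $h$. Set $\Psi=\psi_h(\lambda)+\eta\lambda$ and $\tau=\tau_h(b)$.

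Apply Lemma~\ref{lem:trunc} with failure probability $\zeta(m)\zeta(c)\delta$. On the resulting event, each pair of size $m$ with $\lceil\log(1/W)\rceil=c$ and $h\in\Hy_0$ satisfies
\[
\frac1n\sum_{j\notin I}\big(\Ls(h)-\ell(h,z_j)\big)\le\frac mn\,b+\tau_h(b)+\frac{\psi_h(\lambda)+\epsilon}{\lambda}+\eta\le B_h+A_h+3\eta .
\]
By \eqref{eq:pad}, the event that all these pairs satisfy $\Ls(h)-\tL\le A_h+3\eta$ has probability at least $1-\zeta(m)\zeta(c)\delta$. These events decrease as $\eta\downarrow0$, so the same holds with $\eta=0$. A union bound over $m$ and $c$ proves \eqref{eq:cramer}.

We deduce \eqref{eq:comp} by the convex duality that underlies the optimal comparators of \citet{FBBT21} and \citet{HG24}. Write $p=\Ls(h)$ and let $\tL\le q\le p$. Then
\[
\lambda(p-q)-\psi_h(\lambda)\le\epsilon\qquad\text{for all }\lambda\in\R .
\]
Indeed, this follows from \eqref{eq:cramer} for $\lambda>0$, and the left-hand side is nonpositive for $\lambda\le0$. Let $-\lambda$ be a subgradient of $\Delta(\cdot,p)$ at $q$, so that $\Delta(x,p)\ge\Delta(q,p)-\lambda(x-q)$ for all $x$. Substitute $x=\hL_{S'}(h)$ and use the independence of the points of $S'$ to get
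\[
\frac1n\log\mathcal E_\Delta(h)\ge\Delta(q,p)-\lambda(p-q)+\psi_h(\lambda)\ge\Delta(q,p)-\epsilon .\qedhere
\]
\end{proof}

\subsection{Corollaries to the main result}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Write $p=\Ls(h)$. There are countably many pairs, and $h_{I,\sigma}$ is independent of $S_{I^c}$. Hence, almost surely, every pair with $p=1$ has $\bL=1$ and satisfies all the claims. Take $r_h=(1-\ell(h,\cdot))/(1-p)$ if $p<1$, and $r_h=1$ otherwise. For a pair with $p<1$,
\begin{equation}\label{eq:bet}
\frac1n\log G_\theta=\frac1n\sum_{j=1}^n\log\Big(\theta+(1-\theta)\frac{1-y_j}{1-p}\Big)\ge\bL\log\theta+(1-\bL)\log\frac{1-\theta p}{1-p},
\end{equation}
by concavity in each $y_j\in[0,1]$, with $0\log0=0$.

(a) By Lemma~\ref{lem:key}(c), with probability at least $1-\delta$, the left-hand side of \eqref{eq:bet} is at most $\epsilon_0$ for all pairs and all $\theta$. We relax this inequality as in the betting literature \citep{JJKO23,OJ24}. We may assume that $d=p-\bL>0$. The choice $\theta=\bL/p$ gives $\kl(\bL,p)\le\epsilon_0$, which is the first claim. By (F3), it also gives $d\le\sqrt{\epsilon_0/2}$.

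Next, take $1-\theta=\lambda(1-p)$ with $\lambda\in(0,1)$. The $j$th logarithm in \eqref{eq:bet} becomes $\log(1+\lambda(p-y_j))$. For $|x|\le1$, the power series gives $\log(1+\lambda x)\ge\lambda x-\frac{\lambda^2x^2}{2(1-\lambda)}$. With $t=\lambda/(1-\lambda)$, we obtain
\[
d\le\epsilon_0+\frac{\epsilon_0}t+\frac t2\,(\overline V+d^2)\qquad\text{for all }t>0 .
\]
Minimizing over $t$ yields
\[
d\le\epsilon_0+\sqrt{2\epsilon_0(\overline V+d^2)}\le\epsilon_0+\sqrt{2\overline V\epsilon_0}+d\sqrt{2\epsilon_0}\le\sqrt{2\overline V\epsilon_0}+2\epsilon_0 .
\]

(b) We need a single $\theta$ that works for every value of the risk. We find it by a minimax argument modeled on the proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality by \citet{Ree24}. Put $x=\frac1n\log\frac1{w\delta}$ and $\mu=1-p$. For a fixed $t>0$, let $\theta=1/(1+t)$. By Lemma~\ref{lem:key}(b) and \eqref{eq:bet}, with probability at least $1-\delta$, all pairs with $W\ge w$ and $p<1$ satisfy $(1-\bL)\log(1+t/\mu)-\log(1+t)\le x$. Equivalently,
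\[
p-\bL\le F(t,\mu):=\frac{x+\log(1+t)}{\log(1+t/\mu)}-\mu .
\]
Set $F(t,0)=0$. We check the hypotheses of (F4) on $(0,\infty)\times[0,1]$.

First, $t/\log(1+t/\mu)=\int_0^1\mu^{1-v}(\mu+t)^v\,dv$ is an average of weighted geometric means of affine functions of $\mu$. Hence $F(t,\cdot)$ is concave and continuous on $[0,1]$.

Second, $F(\cdot,\mu)$ is continuous. For $\mu>0$, the set $\{t:F(t,\mu)\le a-\mu\}$ is the set where
\[
x+\log(1+t)-a\log(1+t/\mu)\le0 .
\]
The derivative in $t$ of this expression has the sign of $\mu-a+(1-a)t$. If $a\ge1$, it is never positive. If $a<1$, it changes sign at most once, from negative to positive. The set is thus an interval, so $F(\cdot,\mu)$ is quasi-convex.

For $\mu>0$, take $t=\mu(e^\lambda-1)$ with $\lambda=\sqrt{8x}$. Then (F3) gives $F(t,\mu)\le x/\lambda+\lambda/8=\sqrt{x/2}$. By (F4), for every $\eta>0$ there is a deterministic $t$ such that $\sup_\mu F(t,\mu)\le\sqrt{x/2}+\eta$. This proves the claim with an extra term $\eta$. Letting $\eta\downarrow0$ removes it, since the events are nested.
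\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
By scaling, assume that $\varsigma=1$. Let $f(k)=k\sqrt{2\log(n/k)}$, with $f(0)=0$.

(a) Put $t=\sqrt{2\log(n/k)}>1$ and $b=t-1/t>0$. Since $y_+\le e^{ty-1}/t$ for all real $y$,
\[
\tau_h(b)\le\frac1t\,e^{t^2/2-tb-1}=\frac1t\,e^{-t^2/2}=\frac k{nt}=:\tau .
\]
For $m\le k$, we get $mb+n\tau\le kt=f(k)$. Apply Lemma~\ref{lem:trunc} with $K=1$, $\lambda=\sqrt{\frac2n\log\frac1{w\delta}}$ and $\Psi=\lambda^2/2$, then divide by $n-m$.

(b) The function $f$ is continuous and increasing on $[0,n/2]$, because $f'(k)=t-1/t>0$. For each integer $a\ge1$, define $k_a\in(0,n/2]$ by $f(k_a)=\min\{a\sqrt n,f(n/2)\}$. For all integers $a\ge1$ and $c\ge0$, apply (a) with $k=k_a$, $w=e^{-c}$ and failure probability $2^{-a-c-1}\delta$. These probabilities sum to $\delta$.

Given a pair with $m\le n/2$, take $a=\lfloor f(m)/\sqrt n\rfloor+1$ and $c=\lceil\log(1/W)\rceil$. Then $m\le k_a$ and $W\ge e^{-c}$, so
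\[
(n-m)\big(\Ls(h)-\hL_{S_{I^c}}(h)\big)\le a\sqrt n+\sqrt{2n\big(a+2c+1+\log\tfrac1\delta\big)}\le3a\sqrt n+\sqrt{2n\big(2c+\log\tfrac1\delta\big)} .
\]
To conclude, use $a\sqrt n\le f(m)+\sqrt n$, $c\le\log(e/W)$ and $n-m\ge n/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
For $y\ge0$, we have $e^{-y}\le1-y+y^2/2$. Together with $\log u\le u-1$, this gives $\psi_h(\lambda)\le\frac{\lambda^2}2\E_z\ell(h,z)^2\le\lambda^2v^2/2$ for $\lambda>0$. The infimum in \eqref{eq:cramer} is thus at most $v\sqrt{2\epsilon}$. By (F5) and H\"older's inequality, $\alpha\,\CVaR_\alpha(h)\le v\alpha^{1-1/p}$. Since $\ell\ge0$, it follows that $\tL\le\hL_{S_{I^c}}(h)+v(m/n)^{1-1/p}$.
\end{proof}

\subsection{Tightness}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:charge}]
Here $W=1$, so $\epsilon\to0$. As $\lambda\downarrow0$, the ratio $(e^{-\lambda X_h}-1)/\lambda$ decreases to $-X_h$, and it is integrable for small $\lambda$. Hence $\psi_h(\lambda)/\lambda\to0$, and the infimum in \eqref{eq:cramer} tends to zero.

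Let $Q_n$ be the empirical quantile function of the $n$ losses, and let $Q$ be the true one. The $L^1$ distance between $Q_n$ and $Q$ equals the $L^1$ distance between the two distribution functions. For an integrable loss, it tends to zero almost surely by the strong law of large numbers. By (F5),
\[
\tL=\int_0^{1-m/n}Q_n(u)\,du+\int_{1-m/n}^1Q(u)\,du\;\longrightarrow\;\int_0^1Q(u)\,du=\Ls(h).
\]
Lowering the charge by $\eta>0$ changes the limit to $\Ls(h)-\alpha\eta<\Ls(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $N=\binom{m+s}m$.

\emph{Upper bound.} If $s\ge1$, then $m+s+1\le2N$. With the prior $P^\star$, \eqref{eq:defect} therefore gives $W\ge1/(4N^2)$ for every $s\ge0$. Apply Corollary~\ref{cor:subg}(b).

\emph{Lower bound.} It suffices to bound $\Gamma$ below by a constant multiple of each term of \eqref{eq:rate}. Let $\phi(p)$ be the number that a standard Gaussian exceeds with probability $p$. The ratio $\phi(p)/\sqrt{\log(1/p)}$ is positive and continuous on $(0,1/4]$, and it tends to $\sqrt2$ as $p\to0$. It is thus at least some universal $c_0>0$ on this interval.

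\emph{First term.} Let $\Rec$ be constant, with a standard Gaussian loss, so that every set has defect zero and the true risk is zero. Let $\xi_1,\dots,\xi_n$ be the losses, and let $I$ index the $m$ largest. The number of losses above $\phi(2m/n)$ is binomial, with mean $2m$ and variance at most $2m$. By Cantelli's inequality, it is at most $m-1$ with probability at most
\[
\frac{2m}{2m+(m+1)^2}\le\frac13 .
\]
Also, $\sum_{j=1}^n\xi_j\le0$ with probability $1/2$. Hence, with probability at least $1/6>\delta$,
\[
\Ls(h)-\hL_{S_{I^c}}(h)=\frac{\sum_{j\in I}\xi_j-\sum_{j=1}^n\xi_j}{n-m}\ge\frac mn\,\phi\Big(\frac{2m}n\Big)\ge c_0\,\frac mn\sqrt{\frac23\log\frac nm},
\]
where we used $n/m\ge8$. So $\Gamma$ is at least the right-hand side.

\emph{Second term.} Let a datapoint be $z=(u,(\xi_B)_{B\subseteq[n^2]})$. The tag $u$ is uniform on $[n^2]$, the $\xi_B$ are standard Gaussian, and all these variables are independent. For each $B\subseteq[n^2]$ there is a predictor $h_B$, with $\ell(h_B,z)=\xi_B$. Given a sequence of datapoints, $\Rec$ outputs $h_B$, where $B$ consists of the $m$ smallest distinct tags in the sequence, or of all its tags if there are fewer than $m$.

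The $n$ tags are distinct with probability at least $1-\binom n2/n^2>1/2$. Condition on distinct tags, and let $J$ index the $m+s$ smallest. For each $I\subseteq J$ of size $m$, adding points of $J^c$ does not change the $m$ smallest tags. Thus $I\cup J^c$ is a redundant extension, and $I$ has defect at most $s$.

These $N$ sets $I$ give distinct sets $B$. Their gaps $\Ls(h)-\hL_{S_{I^c}}(h)$ are therefore independent centered Gaussians of variance $1/(n-m)$. Put $p=4\delta/N\le1/4$. At least one gap exceeds $\phi(p)/\sqrt{n-m}$ with conditional probability
\[
1-(1-p)^N\ge1-e^{-4\delta}>2\delta ,
\]
and hence with unconditional probability greater than $\delta$. Since $N/\delta\ge16$, we have $\log(1/p)\ge\frac12\log(N/\delta)$. It follows that
\[
\Gamma(n,m,s,\delta)\ge c_0\sqrt{\frac{\log N+\log(1/\delta)}{2n}} .\qedhere
\]
\end{proof}

\end{document}
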